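\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\dld{\mbox{$\mathcal{DLFD}$}}
\def\id{\mathit{Id}}
\def\dls{\sqsubseteq}
\def\mf{\models_{\mathrm{fin}}}
\def\cT{\mathcal{T}}
\def\cI{\mathcal{I}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\ZZ{\mathbb{Z}}
\def\One{\mathsf{One}}
\def\Const{\mathsf{Const}}
\def\nx#1{{\bigcirc_{#1}}}
\def\fd#1{\langle #1\rangle}

\begin{document}
\pagestyle{plain}
\title{Expressive Power of Finite Model\\ Reasoning in \dld}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine which classes of finite interpretations a \dld\ terminology with
auxiliary symbols can define by embedding in its finite models. They are the
recursively enumerable classes closed under subinterpretations, disjoint unions
and products with finite permutation frames. Unary path functional dependencies
(PFDs) with paths of length at most two suffice, and they make finite
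implication undecidable for one fixed terminology. With paths of length at most
one, as in the undecidability proof of Toman and Weddell, finite implication is
in coNP for every fixed terminology.
\end{abstract}

Toman and Weddell \cite{TW14} proved finite implication in \dld\ undecidable,
although unrestricted implication is EXPTIME-complete \cite{TW05b}. Their
reduction writes each tiling problem into a new terminology. These terminologies
are \emph{flat}: the paths in their PFDs have length at most one. In this note
we determine how much a \emph{single} terminology can express over finite
models.

Say that a terminology, possibly with auxiliary symbols, defines the class of
finite interpretations that embed in its finite models. Such a class is
recursively enumerable (r.e.) and has three evident closure properties. We show
that there is no other obstruction (Theorem~\ref{t:main}). In particular, every
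co-r.e.\ language has the form $\{w:\cT\mf A\dls\forall w.A'\}$ for some
terminology $\cT$. The construction adds one kind of PFD, $f.e\to e'$, to those
of \cite{TW14}, and we show that it cannot do without any of three ingredients.
\begin{itemize}
\item \emph{Paths of length two.} For a fixed flat terminology the language
above is regular, and finite implication is in coNP (Theorem~\ref{t:fixed}). We
also characterize the classes that flat terminologies define
(Theorem~\ref{t:flat}).
\item \emph{Negation.} Without it, finite ABox consistency cannot express
3-colourability of graphs (Proposition~\ref{p:horn}).
\item \emph{Finiteness.} If infinite models are admitted, the terminologies we
use define only classes in NP (Proposition~\ref{p:inf}).
\end{itemize}

Theorem~\ref{t:main} is an analogue of Higman's embedding theorem for groups
\cite{Hi61}. The closest results in knowledge representation concern rule
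languages. Existential rules express all r.e.\ queries closed under
homomorphisms \cite{RT15}, and there are versions for disjunctive dependencies
\cite{ZZY16} and for rules with a terminating chase \cite{BCKRT21}. Those
theorems use unrestricted models and rules with arbitrary joins. For PFDs,
inverse features make unrestricted implication undecidable \cite{TW05a}, and
unrestricted ABox consistency is undecidable for PFDs of arbitrary shape
\cite{KTW07}. Unary and binary path keys, in contrast, can be added to the
guarded two-variable fragment with counting without losing decidability of
finite satisfiability \cite{KP17}.

\section{Preliminaries}

\begin{definition}[Description Logic \dld]\rm
A \emph{signature} consists of a finite nonempty set of features and a finite
set of concept names. A \emph{path} is a word over the features, with $\id$ the
empty word. \emph{Simple descriptions} are given by
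$D::=A\mid D\sqcap D\mid\neg D\mid\forall f.D$. A \emph{PFD} has the form
$D:u_1,\ldots,u_k\to u$, where $k\ge1$ and $u_1,\ldots,u_k,u$ are paths. An
\emph{inclusion dependency} is $D\dls E$, where $E$ is a conjunction of simple
descriptions and PFDs. A \emph{terminology} is a finite set of these.

An \emph{interpretation} has a nonempty domain $\Delta$, a subset of $\Delta$
for each concept name, and a total function on $\Delta$ for each feature. Paths
apply from left to right, so $(f.e)(x)=e(f(x))$. Objects $x,y$ \emph{agree} on
$u$ if $u(x)=u(y)$. An object $x$ belongs to $\forall f.D$ if $f(x)\in D$. It
belongs to $D:u_1,\ldots,u_k\to u$ if every $y\in D$ that agrees with $x$ on
$u_1,\ldots,u_k$ agrees with $x$ on $u$. The Boolean operators and $\dls$ have
their usual meaning. We write $\cT\mf\gamma$ if $\gamma$ holds in all finite
models of $\cT$.
\end{definition}

We use $\top$, $\bot$, $\sqcup$, $\equiv$ and $\forall u.D$ as abbreviations. We
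write $\fd{D:u\to u'}$ for the constraint $D\dls D:u\to u'$, and omit $D$ when
it is $\top$. Our constructions use PFDs in three forms only, where $e,e',f$ are
features:
\[
\text{(K) }\ \fd{D:e\to\id},\qquad
\text{(F) }\ \fd{D:e\to e'},\qquad
\text{(P) }\ \fd{f.e\to e'}.
\]
The first two are the unary keys and unary functional dependencies of
\cite{TW14}.

\begin{definition}[Definable Classes]\rm
An \emph{embedding} is an injection that commutes with the features and
preserves concept names and their complements. For a signature $\Sigma$, let
$\cK_\Sigma(\cT)$ be the class of $\Sigma$-interpretations that embed in the
$\Sigma$-reduct of a finite model of $\cT$. The terminology $\cT$ may use
symbols outside $\Sigma$.
\end{definition}

Thus $\cB\in\cK_\Sigma(\cT)$ means that the complete description of $\cB$, read
as an ABox with unique names, is finitely consistent with $\cT$. All classes are
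understood to be closed under isomorphism.

A \emph{subinterpretation} is the restriction to a nonempty set closed under the
features. A \emph{permutation frame} $P$ is a finite nonempty set with a
permutation for each feature. In the product $\cB\times P$, features act on both
coordinates, and $(x,p)$ has the concept names of $x$. A class of finite
interpretations is \emph{closed} if it is closed under subinterpretations,
finite disjoint unions and products with permutation frames.

\begin{lemma}\label{l:closed}
These three operations preserve inclusion dependencies. Every class
$\cK_\Sigma(\cT)$ is closed and r.e.
\end{lemma}
\begin{proof}
None of the operations changes the simple descriptions that an object satisfies.
PFDs are universal statements, so they pass to subinterpretations. Objects in
different summands of a union agree on no path. Objects $(x,p)$ and $(y,q)$ of a
product agree on a path iff $p=q$ and $x,y$ agree on it. Since $k\ge1$, PFDs
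pass to unions and products too. Closure of $\cK_\Sigma(\cT)$ follows, with the
auxiliary features acting on $P$ as the identity. The class is enumerated by
listing the finite models of $\cT$. \qed
\end{proof}

\section{Tori}

We first construct a flat terminology whose finite models are made of tori, each
of which evaluates first-order formulas in a structure of its own. For
undecidability it is enough that one object generates a grid. We need more:
\emph{every} object must lie in a torus and must be identified there by its
coordinates. All interpretations in this section are finite.

Write $x\sim_e y$ if $e(x)=e(y)$, and call the classes of $\sim_e$ the
\emph{$e$-classes}. Any partition of the domain arises in this way, by mapping
each object to a representative of its class. We use two groups of constraints,
in which $X$, $Y$ and $r$ are new symbols at each use:
\begin{align*}
\Const(e,D):&\quad D\equiv\forall e.Y;\\
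\One(e,D):&\quad \top\dls\forall e.X,\quad X\dls\forall r.D,\quad
 \fd{X:r\to\id},\quad\fd{D:e\to\id}.
\end{align*}
The second is the counting argument of \cite{TW14}, which goes back to
\cite{CKV90}.

\begin{lemma}\label{l:one}
A finite interpretation expands to a model of $\Const(e,D)$ iff $D$ is a union
of $e$-classes. It expands to a model of $\One(e,D)$ iff every $e$-class
contains exactly one object of $D$.
\end{lemma}
\begin{proof}
The first claim is immediate, with $Y=e(D)$. Under $\One(e,D)$, the feature $e$
is injective on $D$, and $|D|=|e(D)|\le|e(\Delta)|\le|X|\le|D|$. Hence
$e(D)=e(\Delta)$. For the converse take $X=e(\Delta)$, and let $r$ send $e(x)$
to the object of $D$ in the class of $x$. \qed
\end{proof}

Fix $d\ge1$. In steps 1--5, $i$ and $j$ range over distinct elements of
$\{0,\ldots,d\}$.
\begin{enumerate}
\item Obtain a successor in direction $i$ from two matchings, as in the
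checkerboard of \cite{TW14}:
\[
\One(a_i,E_i),\quad\One(a_i,\neg E_i),\quad\One(b_i,E_i),\quad\One(b_i,\neg E_i).
\]
Every $a_i$-class and every $b_i$-class is now a pair with exactly one member in
$E_i$. Let $s_i(x)$ be the $a_i$-partner of $x$ if $x\in E_i$, and its
$b_i$-partner otherwise. Then $s_i$ is a permutation that exchanges $E_i$ with
its complement. We write $\nx{i}D$ for a new concept name $N$ subject to
\[
\Const\bigl(a_i,(E_i\sqcap N)\sqcup(\neg E_i\sqcap D)\bigr),\quad
\Const\bigl(b_i,(\neg E_i\sqcap N)\sqcup(E_i\sqcap D)\bigr).
\]
These say precisely that $x\in N$ iff $s_i(x)\in D$.

\item Introduce a feature $c_i$ for the $i$th coordinate and a concept $Z_i$ for
its value zero:
\begin{gather*}
\fd{a_j\to c_i},\quad\fd{b_j\to c_i},\quad\Const(c_i,E_i),\quad\Const(c_i,Z_i),\\
\fd{a_i\to a'_i},\quad\fd{c_i\to a'_i},\quad
 \fd{E_i:a'_i\to c_i},\quad\fd{\neg E_i:a'_i\to c_i},\\
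\fd{b_i\to b'_i},\quad\fd{c_i\to b'_i},\quad
 \fd{E_i:b'_i\to c_i},\quad\fd{\neg E_i:b'_i\to c_i}.
\end{gather*}
It follows that
\begin{equation}\label{e:move}
s_j(x)\sim_{c_i}x,\qquad\text{and}\qquad
x\sim_{c_i}y\ \Longrightarrow\ s_i(x)\sim_{c_i}s_i(y).
\end{equation}
For the implication, suppose that $x\in E_i$, so that $y\in E_i$. Then $s_i(x)$,
$x$, $y$ and $s_i(y)$ lie in one $a'_i$-class. The first and last are outside
$E_i$, so they agree on $c_i$. If $x\notin E_i$, use $b'_i$. As permutations of
a finite set have finite order, (\ref{e:move}) extends to all integer powers of
$s_j$ and $s_i$.

\item Force every cycle of $s_i$ to meet $Z_i$:
\[
\One(c_i,W),\qquad W\dls\neg H_i,\qquad W\sqcup H_i\dls\nx{i}(H_i\sqcup Z_i).
\]
Given $x$, take $w\in W$ with $w\sim_{c_i}x$. If the cycle of $w$ missed $Z_i$,
then $s_i^t(w)$ would be in $H_i$ for all $t\ge1$, and so would $w$ itself.
Hence $s_i^t(w)\in Z_i$ for some $t$, and $s_i^t(x)\in Z_i$ by (\ref{e:move}).

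\item Group the objects into \emph{blocks}, the classes of a feature $\ell$, and
allow at most one \emph{origin} in each:
\[
\fd{c_i\to\ell},\qquad\fd{Z_0\sqcap\cdots\sqcap Z_d:\ell\to\id}.
\]
By (\ref{e:move}) and $d\ge1$, each $s_i$ maps every block to itself.

\item Mark the diagonals:
\[
Q_{ij}\equiv\nx{i}\nx{j}Q_{ij},\qquad Z_i\sqcap Q_{ij}\equiv Z_i\sqcap Z_j.
\]
\end{enumerate}

For even $n\ge2$, these constraints have a \emph{standard model} consisting of
the single block $\ZZ_n^{d+1}$. The concepts $E_i$, $Z_i$ and $Q_{ij}$ hold at
$(t_0,\ldots,t_d)$ when $t_i$ is even, $t_i=0$ and $t_i=t_j$, respectively. The
$c_i$-classes are the hyperplanes on which $t_i$ is constant. An $a_i$-class
consists of a point with even $t_i$ and its successor in direction $i$. An
$a'_i$-class is the union of a hyperplane with even $t_i$ and the next one. For
$b_i$ and $b'_i$ replace even by odd. Finally, $W$ is the set of constant
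tuples, and $H_i$ is given by $t_i>t_j$ for one chosen $j\ne i$, with residues
ordered as $0<\cdots<n-1$. Step 3 holds because, if $t_i\ge t_j$, then $t_i+1$
either exceeds $t_j$ or wraps to $0$. Lemma~\ref{l:one} supplies the remaining
symbols.

\begin{lemma}\label{l:torus}
For every block $L$ of a finite model of steps 1--5, there are $n$ and a
bijection $\xi=(\xi_0,\ldots,\xi_d):L\to\ZZ_n^{d+1}$ under which $s_i$ adds $1$
to coordinate $i$ and fixes the others. Moreover, for $x,y\in L$,
\begin{gather*}
x\sim_{c_i}y\iff\xi_i(x)=\xi_i(y),\\
x\in Z_i\iff\xi_i(x)=0,\qquad x\in Q_{ij}\iff\xi_i(x)=\xi_j(x).
\end{gather*}
\end{lemma}
\begin{proof}
For $j\ne i$, the map $s_j$ preserves $Z_i$. By step 3, suitable powers of
$s_0,\ldots,s_d$ therefore take any $x\in L$ to an origin. So $L$ has exactly
one origin $o$, and every $x\in L$ has the form $s_0^{t_0}\cdots s_d^{t_d}(o)$.
For such $x$ we have $x\sim_{c_i}s_i^{t_i}(o)$ by (\ref{e:move}).

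Let $n_i$ be the length of the $s_i$-cycle of $o$. A member of this cycle that
lies in $Z_i$ is an origin, and so equals $o$. By (\ref{e:move}), the members of
the cycle are then in distinct $c_i$-classes. Thus
$x\sim_{c_i}s_i^{\xi_i(x)}(o)$ determines a unique $\xi_i(x)\in\ZZ_{n_i}$. The
claims about $s_i$, $c_i$ and $Z_i$ follow, and $\xi$ maps $L$ onto
$\prod_i\ZZ_{n_i}$. If $\xi(x)=\xi(y)$, a single product of powers of the $s_i$
takes both $x$ and $y$ to $o$. Hence $x=y$.

The concept $Q_{ij}$ contains $o$ and is invariant under adding $1$ to both
coordinates $i$ and $j$. Doing this $n_i$ times takes $o$ into
$Z_i\sqcap Q_{ij}$, and hence into $Z_j$. So $n_j$ divides $n_i$, and by
symmetry all the $n_i$ are equal. Subtracting $\xi_i(x)$ from both coordinates
now shows that $x\in Q_{ij}$ iff $\xi_j(x)-\xi_i(x)=0$. \qed
\end{proof}

Next we read first-order formulas as subsets of a torus, in the manner of
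cylindric algebra \cite{HMT85}. Take finitely many formulas over a finite
relational vocabulary $\tau$, written with $\neg$, $\wedge$, $\exists$ and
variables $v_0,v_1,\ldots$ We may assume that each relation symbol occurs only
as $R(v_1,\ldots,v_m)$. Indeed, with new variables $\bar z$, an atom $R(\bar y)$
is equivalent to
\[
\exists\bar z\,\bigl(\bar z=\bar y\wedge\exists v_1\cdots\exists v_m\,
((v_1,\ldots,v_m)=\bar z\wedge R(v_1,\ldots,v_m))\bigr).
\]
Choose $d$ at least as large as all arities and all indices of variables.
\begin{enumerate}\setcounter{enumi}{5}
\item Store each $m$-ary $R\in\tau$ in coordinates $1,\ldots,m$, using a new
concept name $\hat R$:
\[
\hat R\equiv\nx{j}\hat R\qquad(j\notin\{1,\ldots,m\}).
\]
Each block $L$ now determines a $\tau$-structure $M_L$ on $\ZZ_n$, in which $R$
holds of $(\xi_1(x),\ldots,\xi_m(x))$ iff $x\in\hat R$. No relation is stored in
coordinate $0$.

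\item Translate each subformula $\psi$ to a description $[\psi]$. Put
$[R(v_1,\ldots,v_m)]=\hat R$, $[v_i=v_i]=\top$, and $[v_i=v_j]=Q_{ij}$ for
$i\ne j$. Translate $\neg$ and $\wedge$ by $\neg$ and $\sqcap$. Let
$[\exists v_i\psi]$ be a new name $N$ that satisfies, together with another new
name $G$,
\[
G\equiv[\psi]\sqcup\nx{i}(G\sqcap\neg Z_i),\qquad
Z_i\sqcap N\equiv Z_i\sqcap G,\qquad N\equiv\nx{i}N.
\]
\end{enumerate}
Consider a line in direction $i$. By downward induction from position $n-1$, the
first constraint says precisely that $G$ holds at position $t$ iff $[\psi]$
holds at one of the positions $t,\ldots,n-1$. The other two then say that $N$
holds on the whole line if $[\psi]$ meets it, and nowhere on it otherwise.
Induction on formulas gives the following.

\begin{lemma}\label{l:fo}
In a finite model of steps 1--7, an object $x$ of a block $L$ belongs to
$[\psi]$ iff $M_L\models\psi(\xi(x))$. For every $\tau$-structure $M$ on
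$\ZZ_n$, $n$ even, the standard model expands to a model of steps 1--7 with
$M_L=M$.
\end{lemma}

\section{Definability}

Let $\cK$ be an r.e.\ class of finite $\Sigma$-interpretations closed under
disjoint unions, and fix a Turing machine that accepts it. We begin with a
standard padding argument. Let $\cK^+$ consist of the disjoint unions of $2m$
copies of $\cB$, for all $m\ge1$ and all $\cB$ accepted within $m$ steps. Then
$\cK^+\subseteq\cK$, and every member of $\cK$ embeds in a member of $\cK^+$.
Also $\cK^+$ is in NP, since one can guess $\cB$, $m$ and an isomorphism.

By Fagin's theorem \cite{Fa74}, an isomorphism-closed NP class of finite
relational structures is the class of reducts of the finite models of a
first-order sentence. Representing features by their graphs, we obtain such a
sentence $\varphi$ for $\cK^+$, over a vocabulary $\tau$. We apply steps 1--7 to
all the formulas that appear in brackets below.
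\begin{enumerate}\setcounter{enumi}{7}
\item Require each block to store a model of $\varphi$, and read the concept
names $A$ of $\Sigma$ from coordinate $0$:
\[
\top\dls[\varphi],\qquad A\equiv[A(v_0)].
\]
The $\Sigma$-reduct $\cB_L$ of $M_L$ is then in $\cK$. We denote its features by
$f_L$.

\item For each feature $f$ of $\Sigma$, put $\Gamma_f=[f(v_0)=v_1]$ and add a
feature $e_f$ with
\[
\fd{c_0\to e_f},\qquad\fd{\Gamma_f:e_f\to c_1}.
\]
This ensures that
\begin{equation}\label{e:ef}
x\sim_{e_f}y\ \Longrightarrow\ x,y\text{ lie in one block $L$ and }
f_L(\xi_0(x))=f_L(\xi_0(y)).
\end{equation}
To see this, change coordinate $1$ of $x$ and of $y$ so as to reach objects
$x',y'\in\Gamma_f$. The $c_0$-classes do not change, so $x'\sim_{e_f}y'$. Hence
$x'\sim_{c_1}y'$, which is the claim.
\end{enumerate}

So far the terminology is flat and does not mention the features of $\Sigma$. We
would like $f$ to apply $f_L$ to coordinate $0$ and to stay within $L$. The
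second requirement cannot be enforced, since a product with a permutation frame
destroys it. Instead, we make $f$ carry the stored structure to the block that
it enters. For each feature $f$ of $\Sigma$ we add the following.
\begin{enumerate}\setcounter{enumi}{9}
\item Preserve coordinates $1,\ldots,d$ and the relations stored in them:
\begin{align*}
&\fd{f.e\to e}&&\text{for }e\in\{\ell\}\cup\{c_i,a'_i,b'_i:1\le i\le d\},\\
&D\equiv\forall f.D&&\text{for }D\in\{E_i,Z_i:1\le i\le d\}\cup\{\hat R:R\in\tau\}.
\end{align*}
\item Determine the action on coordinate $0$:
\[
\fd{f.c_0\to e_f},\qquad\Gamma_f\dls\forall f.Q_{01},\qquad
\top\dls\forall f.[\exists v_1\,f(v_1)=v_0].
\]
\end{enumerate}
Let $\cT_\cK$ be the terminology of steps 1--11.

\begin{lemma}\label{l:action}
In a finite model of $\cT_\cK$, each feature $f$ of $\Sigma$ induces a
permutation $\pi_f$ of the blocks, with $f(L)\subseteq\pi_f(L)$ and
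$M_{\pi_f(L)}=M_L$. For $x\in L$,
\[
\xi(f(x))=\bigl(f_L(\xi_0(x)),\xi_1(x),\ldots,\xi_d(x)\bigr).
\]
\end{lemma}
\begin{proof}
Let $e$ be one of the features in step 10. The partition by values of $f.e$
refines the partition by values of $e$. It has $|e(f(\Delta))|\le|e(\Delta)|$
classes, so the two partitions are equal:
\begin{equation}\label{e:both}
x\sim_e y\iff f(x)\sim_e f(y).
\end{equation}
For $e=\ell$, this shows that $f$ induces an injection, and thus a permutation
$\pi_f$, of the blocks. Fix $L$, put $L'=\pi_f(L)$, and let $n$ and $n'$ be
their side lengths.

Let $i\ge1$ and $x\in L$. If $x\in E_i$, then $f(x)\in E_i$, and (\ref{e:both})
gives
\[
f(s_i(x))\sim_{a'_i}f(x)\sim_{a'_i}s_i(f(x)).
\]
The two outer objects are outside $E_i$, so they agree on $c_i$. For
$x\notin E_i$ the same follows with $b'_i$. Thus
$\xi_i(f(s_i(x)))=\xi_i(f(x))+1$. In particular, for $z\in L\cap Z_i$, the
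object $f(s_i^t(z))$ has $i$th coordinate $t\bmod n'$. Since
$Z_i\equiv\forall f.Z_i$, we get that $n$ divides $t$ iff $n'$ does. Hence
$n=n'$, and $f$ preserves $\xi_i$. The constraints
$\hat R\equiv\forall f.\hat R$ now give $M_{L'}=M_L$.

Finally let $y\in L$ and $q=\xi_0(f(y))$. By the last constraint of step 11,
$q=f_{L'}(p)=f_L(p)$ for some $p$. Choose $x\in L$ with $\xi_0(x)=p$ and
$\xi_1(x)=q$. Then $x\in\Gamma_f$, so $\xi_0(f(x))=\xi_1(f(x))=q$. Therefore $x$
and $y$ agree on $f.c_0$, and hence on $e_f$. By (\ref{e:ef}),
$f_L(\xi_0(y))=f_L(p)=q$. \qed
\end{proof}

Consider an orbit $\Omega$ of blocks under the group generated by the $\pi_f$.
All its blocks have the same $\cB_L\in\cK$. Let $P$ be the permutation frame
$\Omega\times\ZZ_n^d$ on which $f$ acts by $\pi_f$ in the first factor and as
the identity in the second. By step 8 and Lemma~\ref{l:action},
\[
x\mapsto\bigl(\xi_0(x),(L,\xi_1(x),\ldots,\xi_d(x))\bigr)\qquad(x\in L\in\Omega)
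\]
is a $\Sigma$-isomorphism from $\bigcup\Omega$ to $\cB_L\times P$. If $\cK$ is
closed, it therefore contains the $\Sigma$-reduct of every finite model of
$\cT_\cK$, and so $\cK_\Sigma(\cT_\cK)\subseteq\cK$.

Conversely, a member of $\cK$ embeds in the $\Sigma$-reduct of some
$M\models\varphi$ with domain $\ZZ_n$, $n$ even. Take the standard model that
stores $M$, and interpret the concept names of $\Sigma$ by step 8. Put
\begin{equation}\label{e:std}
f(t_0,t_1,\ldots,t_d)=(f^M(t_0),t_1,\ldots,t_d),
\end{equation}
and let two points agree on $e_f$ iff they have the same value of $f^M(t_0)$.
Step 10 holds because its features and concepts do not depend on coordinate $0$.
Steps 9 and 11 are immediate from the definitions of $f$ and $e_f$. The map
$t\mapsto(t,0,\ldots,0)$ embeds the $\Sigma$-reduct of $M$ in this model.
Together with Lemma~\ref{l:closed}, we have proved the main result.

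\begin{theorem}\label{t:main}
For a class $\cK$ of finite $\Sigma$-interpretations, the following are
equivalent.
\begin{enumerate}
\item[(a)] $\cK=\cK_\Sigma(\cT)$ for a \dld\ terminology $\cT$.
\item[(b)] $\cK$ is r.e.\ and closed under subinterpretations, disjoint unions
and products with permutation frames.
\item[(c)] $\cK=\cK_\Sigma(\cT)$ for a terminology $\cT$ whose PFDs have the
forms {\rm(K)}, {\rm(F)} and {\rm(P)}.
\end{enumerate}
\end{theorem}

The condition on products is not redundant. The class in which two given
features commute satisfies the other conditions of (b), but not this one.

The theorem also describes the possible sets of finite consequences.

\begin{corollary}\label{c:cons}
A set of inclusion dependencies over $\Sigma$ is the set of finite consequences
over $\Sigma$ of some terminology iff it is the set of dependencies valid in
some r.e.\ class of finite $\Sigma$-interpretations.

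In particular, for every co-r.e.\ $\Lambda\subseteq\{f,g\}^*$ there is a
terminology $\cT$, with PFDs of the forms {\rm(K)}, {\rm(F)} and {\rm(P)}, such
that $\cT\mf A\dls\forall w.A'$ iff $w\in\Lambda$. Hence finite implication is
$\Pi^0_1$-complete for one fixed terminology.
\end{corollary}
\begin{proof}
A dependency over $\Sigma$ is a finite consequence of $\cT$ iff it is valid in
$\cK_\Sigma(\cT)$. The closure of an r.e.\ class under the three operations is
r.e., and has the same valid dependencies by Lemma~\ref{l:closed}. So the first
claim follows from Theorem~\ref{t:main}.

For a word $w=w_1\cdots w_m$, let $\cB_w$ have domain $\{0,\ldots,m,*\}$. The
feature $w_t$ sends $t-1$ to $t$, and all other feature values are $*$. Let $A$
hold only at $0$, and let $A'$ fail only at $m$. Then $\cB_w$ violates
$A\dls\forall u.A'$ iff $u=w$. Use the r.e.\ class
$\{\cB_w:w\notin\Lambda\}$. \qed
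\end{proof}

There is a counterpart for relational databases, that is, finite nonempty
structures over a fixed relational vocabulary. The \emph{ABox} of a database has
an individual for each element. For each fact $R(x_1,\ldots,x_m)$ it has an
individual $t$ with assertions $R(t)$ and $g_1(t)=x_1,\ldots,g_m(t)=x_m$. Say
that $\cT$ \emph{accepts} the database if this ABox holds in a finite model of
$\cT$, where distinct individuals may denote the same object.

\begin{corollary}\label{c:db}
A class of databases is the class accepted by some terminology iff it is r.e.,
is closed under disjoint unions, and contains every database that has a
homomorphism to one of its members.
\end{corollary}
\begin{proof}
For a finite interpretation $\cB$, let $\mathrm{db}(\cB)$ have the same domain
and the facts $R(g_1(x),\ldots,g_m(x))$ for $x\in R$. The ABox of a database can
be satisfied in $\cB$ iff the database has a homomorphism to $\mathrm{db}(\cB)$.
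With Lemma~\ref{l:closed}, this shows that the conditions are necessary.

Suppose that $\mathcal Q$ satisfies them, and let
$\cK=\{\cB:\mathrm{db}(\cB)\in\mathcal Q\}$. This class is r.e. It is closed,
because $\mathrm{db}$ commutes with disjoint unions, and subinterpretations and
products of $\cB$ map homomorphically to $\cB$. Every database accepted by
$\cT_\cK$ is thus in $\mathcal Q$. Conversely, turn the ABox of a member of
$\mathcal Q$ into an interpretation $\cB$ by choosing the missing feature values
arbitrarily. Then $\mathrm{db}(\cB)$ is that member together with isolated
elements, and maps homomorphically to it. So $\cB\in\cK$, and the member is
accepted. \qed
\end{proof}

\section{Optimality}

We now show that paths of length two, negation and finiteness are all needed.

Call a terminology \emph{named} if, for every compound simple description $D$
that occurs in it (including subdescriptions), it contains $A_D\equiv D$ for a
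concept name $A_D$. Adding such definitions changes neither the class defined nor
the consequences in the old symbols. The \emph{type} of an object is its set of
concept names.

\paragraph{Paths of length two.}
A \emph{rewiring} of a finite interpretation replaces each feature $f$ by
$\sigma_f\circ f$, where $\sigma_f$ is a permutation of the domain that
preserves types. Similar exchanges of edges are used for two-variable logics
with counting \cite{PH09}. We need two observations.

First, a partial injection that preserves types extends to such a permutation,
one type at a time. Second, rewiring preserves the finite models of a named flat
terminology. Indeed, induction shows that each simple description $D$ in the
terminology keeps its extension, since $\sigma_f$ preserves the names of its
subdescriptions. Agreement on $\id$ and on single features does not change
either.

\begin{theorem}\label{t:fixed}
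For every fixed flat terminology $\cT$, the set of inclusion dependencies
$\gamma$, flat or not, with $\cT\mf\gamma$ is in coNP. For concept names $A,A'$
of $\cT$, the paths $w$ over its features with $\cT\mf A\dls\forall w.A'$ form a
regular language.
\end{theorem}
\begin{proof}
Assume that $\cT$ is named, and at first that $\gamma$ uses only its symbols.
The \emph{state} of a pair $(x,y)$ records the two types and whether $x=y$. Its
\emph{pattern} consists of its state and the states of $(f(x),f(y))$ for all
features $f$. Let $\Pi$ be the set of patterns that occur in finite models of
$\cT$. This set is finite, and we build it into the algorithm.

Let $U$ consist of all prefixes, including $\id$, of the paths in the PFDs of
$\gamma$ and of the sequences of features in its nested value restrictions. The
number of paths in $U$ is linear in $|\gamma|$. A violation of $\gamma$ is
witnessed by a pair $(x,y)$, where $y$ matters only if the violated conjunct is
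a PFD. Whether a pair is a witness can be computed in polynomial time from the
states of $(u(x),u(y))$ for $u\in U$.

A \emph{certificate} assigns a pattern $p_u\in\Pi$ to each $u\in U$, subject to
two conditions. The states of the $p_u$ must describe a witness. And whenever
$u.f\in U$, the state that $p_u$ records for $f$ must be the state of
$p_{u.f}$. A finite counterexample clearly yields a certificate.

Conversely, given a certificate, choose for each $u$ a finite model with a pair
$(x_u,y_u)$ of pattern $p_u$, and form the disjoint union of these models. For
each feature $f$, consider the assignments
\[
f(x_u)\mapsto x_{u.f},\qquad f(y_u)\mapsto y_{u.f}\qquad(u.f\in U).
\]
They form a partial injection that preserves types, because the states match and
different paths use different summands. Extend it to $\sigma_f$ and rewire. The
result is a finite model of $\cT$ in which $u(x_{\id})=x_u$ and
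$u(y_{\id})=y_u$ for all $u\in U$. It violates $\gamma$.

If $\gamma$ has other concept names, the certificate also lists their values at
$x_u$ and $y_u$, which must coincide when $x_u=y_u$. For any other feature $f$,
it requires only that equality at $u$ entail equality at $u.f$. These symbols
are interpreted accordingly after the rewiring, with $f(x_u)=x_{u.f}$ and
$f(y_u)=y_{u.f}$.

Finally, certificates for $A\dls\forall w.A'$ are the accepting runs on $w$ of a
finite automaton with state set $\Pi$. The language in the theorem is the
complement of the language of this automaton. \qed
\end{proof}

Thus the undecidability in \cite{TW14} lies entirely in computing the finite
table $\Pi$ from $\cT$. No flat terminology can replace the fixed terminology of
Corollary~\ref{c:cons}. In fact, closure under rewiring is the only further
obstruction in the flat case.

\begin{theorem}\label{t:flat}
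For a class $\cK$ of finite $\Sigma$-interpretations, the following are
equivalent.
\begin{enumerate}
\item[(a)] $\cK=\cK_\Sigma(\cT)$ for a flat terminology $\cT$.
\item[(b)] $\cK$ is the class of $\Sigma$-reducts of an r.e.\ class $\cK^*$ that
is closed under subinterpretations, disjoint unions and rewiring, over a
signature $\Sigma^*$ that adds finitely many concept names to $\Sigma$.
\item[(c)] $\cK=\cK_\Sigma(\cT)$ for a terminology $\cT$ whose PFDs have the
forms {\rm(K)} and {\rm(F)}.
\end{enumerate}
\end{theorem}
\begin{proof}
When $\Sigma^*$ adds only concept names, $\cK_\Sigma(\cT)$ is the class of
$\Sigma$-reducts of $\cK_{\Sigma^*}(\cT)$. For (a)$\Rightarrow$(b), let $\cT$ be
named, let $\Sigma^*$ add all its concept names, and put
$\cK^*=\cK_{\Sigma^*}(\cT)$. A rewiring of an embedded interpretation extends to
the whole model, by using the identity on all other objects and for all
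auxiliary features. So $\cK^*$ is closed under rewiring.
Lemma~\ref{l:closed} gives the rest.

For (b)$\Rightarrow$(c), apply steps 1--9 to $\cK^*$. We may assume that $\tau$
has, for each feature $f$, a unary symbol $S_f$ which $\varphi$ requires to
contain exactly one element of each $f$-class. In place of steps 10 and 11, add
for all $f$ and $A$ in $\Sigma^*$ and all $1\le i\le d$
\[
\fd{f\to e_f},\quad\fd{f\to c_i},\quad\One(f,[S_f(v_0)]),\quad
\forall f.A\equiv[A(f(v_0))].
\]
The standard models with the action (\ref{e:std}) satisfy these constraints. So
every member of $\cK^*$ embeds in a finite model.

In an arbitrary finite model, let $f^\circ$ be the map that stays in each block
$L$, applies $f_L$ to coordinate $0$ and fixes the other coordinates. With the
features $f^\circ$, the domain is a disjoint union of copies of the $\cB_L$, and
so is a member of $\cK^*$. By (\ref{e:ef}) and the first two constraints, each
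$f$-class lies within an $f^\circ$-class. Classes of both kinds contain exactly
one object of $[S_f(v_0)]$, so the two partitions coincide. Hence
$f^\circ(x)\mapsto f(x)$ is a partial injection, and it preserves
$\Sigma^*$-types by the last constraint. The $\Sigma^*$-reduct of the model is
therefore a rewiring of a member of $\cK^*$. So the terminology defines $\cK^*$
over $\Sigma^*$, and $\cK$ over $\Sigma$.

The implication (c)$\Rightarrow$(a) is trivial. \qed
\end{proof}

\paragraph{Negation.}
Call a terminology \emph{Horn} if its simple descriptions are built from concept
names, $\top$ and $\bot$ by $\sqcap$ and $\forall$ alone. Its PFDs may have any
shape. By Corollary~\ref{c:db}, some terminology accepts exactly the
3-colourable graphs. Unlike for existential rules \cite{RT15}, the Horn fragment
does not suffice.

\begin{proposition}\label{p:horn}
No Horn terminology accepts exactly the 3-colourable graphs.
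\end{proposition}
\begin{proof}
Suppose that $\cT$ does. Let $\cI$ be a finite model of $\cT$ and of the ABox of
the complete graph $K_3$. Let $S$ be the finite monoid of the functions that
paths define on $\cI$. Given a graph whose ABox has the set $N$ of individuals,
let the features act on $N\times S$ by $f(x,s)=(x,f\circ s)$.

Treat $\bot$ as a concept name. Form the least extensions of the concept names,
and the least equivalence $\approx$ on $N\times S$, such that $\approx$ respects
features and concept names, and $\cT$ and the ABox hold with equality read as
$\approx$. Here an individual $x$ denotes $(x,\id)$. Every simple description of
$\cT$ is equivalent to a conjunction of descriptions $\forall u.A$, so these
requirements are Horn rules. Write edge individuals as pairs of vertices, and
absorb the finitely many elements of $S$ into the predicate symbols. The rules
then form a fixed Datalog program on the graph.

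If the program does not derive $\bot$, the quotient by $\approx$ is a finite
model of $\cT$ and the ABox, so the graph is 3-colourable. If the graph is
3-colourable, its ABox holds in $\cI$ under some assignment $h$. The map
$(x,s)\mapsto s(h(x))$ then takes every derived fact to a true one, so $\bot$ is
not derived. Thus Datalog defines non-3-colourability. But 3-colourability is
not definable in finite-variable infinitary logic \cite{Da98}, which contains
Datalog and is closed under negation. \qed
\end{proof}

\paragraph{Finiteness.}
In the forms (K), (F) and (P), the path to the right of the arrow has length at
most one. Over unrestricted models such PFDs yield to the usual unravelling
argument; compare the boundary condition of \cite{KTW07}.

\begin{proposition}\label{p:inf}
Suppose that every PFD of $\cT$ has a right-hand path of length at most one.
Then the class of finite $\Sigma$-interpretations that embed in a possibly
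infinite model of $\cT$ is in NP.
\end{proposition}
\begin{proof}
Let $\cT$ be named, and let $\Theta$ be the finite set of types realized in its
models. Given $\cB$ with domain $B$, guess values for the auxiliary features on
$B$, possibly among new objects. Let $N$ consist of $B$ and these values. Guess
types in $\Theta$ for the objects of $N$, extending those of $\cB$. Below each
object of $N\setminus B$, attach the tree unravelling of a model of $\cT$ at an
object of that type. Accept if the resulting interpretation $\mathcal J$ is a
model of $\cT$.

This can be tested in polynomial time. The definitions $A_D\equiv D$ reduce to
conditions on the types of an object and its successors, and these hold outside
$B$ by construction. The other simple constraints then hold because all types
are in $\Theta$. An object outside $N$ has just one predecessor, and objects of
$N$ have predecessors only in $B$. So if two distinct objects agree on a path,
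their walks remain in $B$ until the step at which they merge. The PFDs can thus
be checked on pairs from $B$, using the guessed values.

If $\cB$ embeds in a model $\cI$, take the guesses from $\cI$. Two objects of
$B$ that agree on a path in $\mathcal J$ agree on it in $\cI$. For paths of
length at most one the converse holds as well. Hence $\mathcal J$ inherits the
PFDs of $\cT$ from $\cI$. \qed
\end{proof}

\end{document}
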